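# Acceptance Frequency in Energy Büchi Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy Büchi problem asks whether a system with a finite battery can accept infinitely often. We ask how often. We consider finite weighted automata with one accepting color, with weights and weak upper bound given in binary. Deciding whether some feasible run accepts with frequency at least $p/q$ is PSPACE-complete. The problem can nevertheless be solved in time polynomial in $q$ and the input size, hence in polynomial time for every fixed frequency. The optimal frequency has a fully polynomial-time approximation scheme with relative error. Both algorithms return compressed lassos. With two colors, the problem is PSPACE-hard even when both thresholds are $1/3$. As a by-product we compute, for one color, a shortest feasible accepted cycle in polynomial time.

**Keywords:** weighted automaton, energy problem, weak upper bound, Büchi acceptance, mean payoff, approximation scheme

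## 1 Introduction

In an energy problem [3], the transitions of a weighted automaton charge and drain a battery, and one looks for an infinite run on which the charge never becomes negative. A finite capacity is modeled by a *weak upper bound*: energy in excess of the bound is lost. Dziadek, Fahrenberg and Schlehuber-Caissier [8] add Büchi and Parity conditions to this setting and solve the resulting problems in polynomial time. Their motivating example is a satellite which has to send data to earth again and again.

A Büchi condition does not distinguish a satellite which transmits on every orbit from one which transmits once a year. The traces extracted in [8] repeat each charging loop until it yields no more energy, which may be wasteful. Its authors name the shortest accepted cycle as the ideal output, but do not pursue it. We go one step further and ask for the best long-run *frequency* of accepting transitions.

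We answer this question for finite automata with one color and binary weights and bound. Whether frequency $p/q$ can be attained is decidable in time polynomial in $q$ and the input size (Theorem 2.4). The optimal frequency, which may be exponentially small, can be approximated within a factor $1+\varepsilon$ in time polynomial in the input size and $1/\varepsilon$ (Theorem 2.5). A shortest accepted cycle can be found in polynomial time (Corollary 5.2). The restrictions in the first result are needed unless P = PSPACE: the problem is PSPACE-complete for binary $q$, and PSPACE-hard for two colors with fixed thresholds (Theorem 2.6).

The closest earlier results avoid the interplay between partial recharging and overflow. Bruyère et al. [5] solve one-player energy mean-payoff problems in polynomial time, but without an upper bound. Brázdil et al. [4] optimize a mean payoff under a capacity and a Büchi condition in polynomial time. In their model, every recharge fills the battery and the payoff is the consumption itself. Hélouët et al. [11] treat weak upper bounds for reachability, without a second quantity to optimize. Dorfman et al. [7] optimize charging costs along finite paths, and observe that travel times or tolls make their problem NP-hard. For frequencies under a weak upper bound, we know of no earlier method other than unfolding the exponentially many energy values.

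Our algorithm studies the trade-off between energy and accumulated reward. Away from polynomially many *critical* points of this trade-off, cycles may be rearranged as if the battery had no bounds. Between critical points, an optimal run therefore needs to iterate only one short cycle, and the critical points can be discovered one after the other. This works when the answer to the problem is negative. A separate test then verifies the outcome and so decides the problem.

Several ingredients are borrowed. Universal cycles come from [11]. Trading cycles of equal total reward is the classical periodicity argument for knapsack problems [10]. Runs made of few iterated cycles are a standard tool for counter systems [2]; Mazowiecki et al. [12] use them to obtain an NP bound for coverability with one binary and one unary counter, neither of them capped. Our catalogue of cycles rests on the observation, made for road networks by Baum et al. [1], that optimal energy profiles have few breakpoints.

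Section 2 defines the problems and states the results. Section 3 analyzes optimal runs, and Section 4 derives the decision procedure. Section 5 extracts traces, Section 6 gives the approximation scheme, and Section 7 proves the lower bounds.

**Running example.** A satellite points either at the sun or at the earth. In state *sun* it has a self-loop of weight $+1$. In state *earth* it has an accepting self-loop of weight $-1$, which sends a packet. Turning in either direction is a transition of weight $0$.

For every capacity $b\ge1$, the shortest accepted cycle charges once, turns, sends once and turns back. Its frequency is $1/4$. The best schedule charges $b$ times and sends $b$ times, for a frequency of $b/(2b+2)$. Thus optimal cycles can be exponentially long, and no finite battery attains the frequency $1/2$ which the two loops suggest.

## 2 Frequency Problems in Finite Weighted Automata

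As in [8], a *weighted Büchi automaton* (WBA) $A=(\mathcal M,S,s_0,T)$ has colors $\mathcal M$, states $S$, an initial state $s_0$ and transitions $T\subseteq S\times2^{\mathcal M}\times\mathbb Z\times S$. All these sets are finite. Unless stated otherwise there is one color, and the transitions which carry it are *accepting*.

A *run* is a sequence of consecutive transitions. A finite run $\rho$ has length $|\rho|$ and total weight $w(\rho)$, and is a *cycle* if it ends in its first state. A *lasso* is a run $\gamma_1\gamma_2^\omega$. Our algorithms output runs in *compressed* form, built from transitions by concatenation and by powers with binary exponents.

Fix a weak upper bound $b\in\mathbb N$ and an initial credit $c\in\{0,\dots,b\}$. A *configuration* consists of a state and an energy in $\{0,\dots,b\}$. We write $n=|S|$, so that there are $B=n(b+1)$ configurations. A transition of weight $w$ changes energy $e$ to $\min(b,e+w)$. A run is *feasible* from $e$ if all its energies are non-negative. A state is *reachable* if some feasible run leads to it from $(s_0,c)$. Weights are in binary, and "polynomial" refers to the size of $A$ and $\log b$.

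**Definition 2.1.** The *frequency* of a color on an infinite run is $\liminf_m a_m/m$, where $a_m$ counts its occurrences on the first $m$ transitions. The *frequency problem* asks, given $A,c,b$ and $0<p/q\le1$, whether some feasible run from $(s_0,c)$ has frequency at least $p/q$. We write $f^*$ for the supremum of the frequencies of such infinite runs, with $f^*=0$ if there are none.

More generally, a *reward function* is a map $r:T\to\mathbb Z$, extended to finite runs by summation. The *mean reward* of an infinite run is the lower limit of the average reward of its prefixes. If accepting transitions have reward $q-p$ and all others $-p$, then frequency at least $p/q$ means non-negative mean reward.

### Effects of runs

For $0\le l,m\le b$ and $l+w\ge0$, let $\langle l,w,m\rangle$ be the map $e\mapsto\min(e+w,m)$, defined for $e\ge l$. A transition of weight $w\ge-b$ acts as $\langle\max(0,-w),w,b\rangle$. Applying $\langle l,w,m\rangle$ and then $\langle l',w',m'\rangle$ gives either the empty map or
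$$\langle\max(l,l'-w),\;w+w',\;\min(m+w',m')\rangle .$$
Hence the effect of a compressed run can be computed in polynomial time by repeated squaring. All these maps are monotone, a fact we use throughout.

Conversely, three consecutive transitions with weights $-l$, $\;l+w+b-m$ and $m-b$ have effect $\langle l,w,m\rangle$. We call such a sequence, with two fresh intermediate states, a *move*.

### Reduction to cycles

Following [11], a non-empty cycle is *universal* if it is feasible from energy $0$. Such a cycle can be repeated forever from any energy.

**Lemma 2.2.** *Let $\gamma$ be a non-empty cycle which is feasible from $e$ and ends with energy at least $e$. Then all further copies of $\gamma$ are feasible and do not lower the energy. Moreover, $\gamma$ leads from some configuration to itself, and some rotation of $\gamma$ is universal.*

*Proof.* By monotonicity, the energies at the starts of the copies are non-decreasing, so they are eventually constant. This gives a cycle of configurations. Rotate it to start at its least energy $m$. Lowering the initial energy by $m$ lowers every later energy by at most $m$, so the rotation is universal. ∎

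**Lemma 2.3.** *If an infinite run is feasible from some energy and has non-negative mean reward, then there is a universal cycle through its states with non-negative reward and length at most $B$.*

*Proof.* Every prefix decomposes into simple cycles of configurations and fewer than $B$ further transitions. If all these cycles had reward at most $-1$, the mean reward would be at most $-1/B$. So one of them has non-negative reward, and Lemma 2.2 applies. ∎

In particular, if $f^*>0$, then it is attained by a universal cycle of length at most $B$ at a reachable state. We can now state the results, which are proved in Sections 4 to 7.

**Theorem 2.4.** *Given $A,c,b$ and integer rewards of absolute value at most $R$, one can decide whether some feasible run from $(s_0,c)$ has non-negative mean reward, in time polynomial in the input size and $R$. If so, a compressed lasso with this property can be computed within the same bound. In particular, the frequency problem for one color is decidable in time polynomial in the input size and $q$.*

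**Theorem 2.5.** *Given $A,c,b$ with one color and $f^*>0$, and a rational $\varepsilon>0$, one can compute a compressed feasible lasso of frequency at least $f^*/(1+\varepsilon)$, in time polynomial in the input size and $1/\varepsilon$.*

**Theorem 2.6.** *The frequency problem for one color, with $p$ and $q$ in binary, is PSPACE-complete. For two colors, it is PSPACE-hard to decide whether some feasible run gives both colors frequency at least $1/3$.*

## 3 Optimal Runs in Deficient Automata

In this section and the next, colors play no role and rewards lie in $\{-1,0,1\}$. An automaton is *deficient* if all its universal cycles have negative reward. In this section we assume that $A$ is deficient. Lemma 2.2 then gives:

> (★) A non-empty feasible cycle which does not lose energy has negative reward.

### Optimal labels

A *label* $(s,e,h)$ is a configuration together with an integer $h$, its *level*. Transitions act on labels by updating the configuration and adding their reward to the level. A label is *reachable* if a feasible run leads to it from the *initial label* $(s_0,c,0)$.

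The label $(s,e',h')$ *dominates* $(s,e,h)$ if $e'\ge e$ and $h'\ge h$. A reachable label is *optimal* if no other reachable label dominates it. A feasible run from a label is *tight* if all its labels, including the first and the last, are optimal.

**Lemma 3.1.**
1. *Every reachable label is dominated by an optimal one, and there are at most $B$ optimal labels.*
2. *A tight run never visits a state twice at the same level. In particular, its length is less than $B$.*
3. *Every optimal label is reached from the initial label by a tight run.*
4. *If a feasible run from a reachable label never has energy $b$ and ends in an optimal label, then it is tight.*

*Proof.* (1) By (★), deleting a cycle of configurations from a run raises its final level. So all reachable levels are below $B$, and each reachable configuration has a highest one. The claim follows.

(2) Two optimal labels with the same state and level are equal. A non-empty run from a label to itself contradicts (★).

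(3) An optimal label $y$ other than the initial one arises from a reachable label by some transition. Apply this transition to an optimal label which dominates that predecessor. The result dominates $y$, so it equals $y$. By (1) and (2), repeating this step must end at the initial label.

(4) Let a transition lead from a reachable label $x$ to an optimal label $y$ with energy below $b$. Suppose another reachable label dominates $x$. The transition preserves a surplus of level, and it preserves at least one unit of a surplus of energy. This contradicts the optimality of $y$. So $x$ is optimal, and we conclude by backward induction. ∎

For a state $u$, let $\alpha_u$ be the highest level of a reachable label at $u$. Let $\beta_u$ be the highest level of such a label with energy $b$. Either value is $-\infty$ if no such label exists. Put
$$P=5n^3,\qquad N=6n^2P .$$

**Definition 3.2.** An optimal label $x$ of level $h$ is *critical* if it is the initial label, or if some feasible run of length at most $P$ leads from $x$ to a state $u$ such that

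- (a) $\alpha_u\le h+2P$, or
- (b) the run ends with energy $b$, and $\beta_u\le h+P$.

The run in this definition ends at level at least $h-P$. Hence $h\in[\alpha_u-2P,\alpha_u+P]$ in case (a), and $h\in[\beta_u-P,\beta_u+P]$ in case (b). An optimal label is determined by its state and level, so there are at most $1+n^2(5P+2)\le N$ critical labels.

The empty run shows that the optimal label at $u$ of level $\alpha_u$ is critical. So is $(u,b,\beta_u)$, which is the only optimal label at $u$ with energy $b$.

**Running example.** For frequency $1/2$, sending has reward $+1$ and everything else has reward $-1$. The automaton is deficient. Starting in *sun* with an empty battery, the optimal labels are $(\textit{sun},e,-e)$ and $(\textit{earth},e,-e-1)$ for $0\le e\le b$. Only those with $e$ close to $0$ or $b$ are critical.

### Exchanging cycles

A *variant* of a finite run $\rho$ is a run of length at most $P$ which has the same first state, last state and reward as $\rho$, and which visits only states of $\rho$. Variants are not required to be feasible. The next lemma is the key step: near a non-critical label, their feasibility comes for free.

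**Lemma 3.3.** *Let $\rho$ be a tight run of length at most $P$ from a non-critical label $x$. Every variant $\rho'$ of $\rho$ satisfies $w(\rho')\le w(\rho)$. If equality holds, then $\rho'$ is tight from $x$ and ends in the same label as $\rho$.*

*Proof.* Let $x=(s,e,h)$, and let $V$ be the set of states of $\rho$. For every $u\in V$ we have
$$\alpha_u>h+2P\qquad\text{and}\qquad\beta_u\le h+P. \tag{1}$$
The first inequality holds because (a) fails. The second holds because $\rho$ visits $u$ with an optimal label of level at most $h+P$, which $(u,b,\beta_u)$ would otherwise dominate. Since (b) fails as well, we obtain:

> (†) No feasible run of length at most $P$ from $x$ ends in $V$ with energy $b$.

In particular, $\rho$ ends with energy $e+w(\rho)$.

Let $\rho'$ be a variant of length $m$ with $w(\rho')\ge w(\rho)$. Let $u_i$ be its state after $i$ transitions, and let $e_i$ be $e$ plus the weight of these transitions. We claim that all $e_i$ are non-negative.

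Otherwise choose $i$ with $e_i<0$ minimal. Follow the rest of $\rho'$ from a reachable label $(u_i,e^*,\alpha_{u_i})$. As long as energy $b$ is not reached, the energy at position $j\ge i$ is $e^*+e_j-e_i\ge0$. By (1), all levels on the way exceed $h+P$, so energy $b$ is never reached. We therefore arrive at the last state of $\rho$ with level above $h+P\ge h+r(\rho)$ and with energy
$$e^*+e_m-e_i>e_m\ge e+w(\rho).$$
This contradicts the optimality of the last label of $\rho$, and proves the claim.

By the claim and (†), $\rho'$ is feasible from $x$ and never has energy $b$. It ends at the same level as $\rho$, with energy $e+w(\rho')$. Optimality gives $w(\rho')=w(\rho)$, and Lemma 3.1(4) shows that $\rho'$ is tight. ∎

**Lemma 3.4.** *Every optimal label $y$ other than the initial one is reached from a critical label by a non-empty tight run $\sigma_1C^k\sigma_2$. Here $|\sigma_1|,|\sigma_2|\le P$, and $C$ is a cycle of length at most $n$. Either $k=0$, or the factor $C^k$ is non-empty and never has energy $b$.*

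*Proof.* By Lemma 3.1(3) there is a non-empty tight run from a critical label to $y$. Take a shortest one, starting at $z$, say. If its length is at most $P$, we are done with $k=0$. Otherwise write it as $t\pi t'$ with transitions $t,t'$. Then $|\pi|\ge L$, where $L=2n^3$.

Call $\pi'$ *admissible* if $|\pi'|=|\pi|$ and $t\pi't'$ is a tight run from $z$ to $y$. By minimality, no label on an admissible run is critical. In particular, none has energy $b$. We make two observations.

*Swapping.* Let $\mu$ be a factor of an admissible run with $|\mu|\le P$. Let $\mu^+$ and $\mu^-$ be variants of $\mu$ whose weights sum to $2w(\mu)$ and whose lengths sum to $2|\mu|$. By Lemma 3.3, both have weight $w(\mu)$, and either may replace $\mu$ without affecting tightness. By minimality, neither is shorter than $\mu$. So both have length $|\mu|$, and both replacements are admissible.

*Finding cycles.* A tight run of length $L$ splits into $2n^2$ blocks of $n$ transitions, each containing a non-empty cycle. By Lemma 3.1(2), the rewards of these cycles lie in $[-n,n]\setminus\{0\}$. So the run contains $n$ non-overlapping cycles of length at most $n$ with a common reward.

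Let $D_1,\dots,D_n$ be such cycles in the prefix $\mu$ of $\pi$ of length $L$. For $i>1$, doubling $D_1$ and deleting $D_i$ gives one variant of $\mu$, and doing the opposite gives another. By swapping, all $D_i$ have the same weight and length. Now replace $D_1$ by $D_1^n$ and delete the other $D_i$. This variant has the weight and length of $\mu$. By Lemma 3.3, we obtain an admissible run of the form
$$\sigma C^k\sigma',\qquad C=D_1,\quad|\sigma|\le L,\quad k\ge n .$$
Among the admissible runs of this form, choose one with $k$ maximal.

Suppose that $|\sigma'|\ge L$. Let $\mu$ now consist of the last $n$ copies of $C$ and the next $L$ transitions. Within these $L$ transitions, choose $|r(C)|\ge1$ non-overlapping cycles of length at most $n$ with a common reward $\delta$. Their total reward is $j\cdot r(C)$, where $j=\pm\delta$ and so $|j|\le n$.

Form $\mu^+$ by deleting the chosen cycles and replacing $C^n$ by $C^{n+j}$. Form $\mu^-$ by doubling them and replacing $C^n$ by $C^{n-j}$. Both have length at most $L+3n^2\le P$, so swapping applies. Then $|\mu^+|=|\mu|$, which forces $j>0$ and contradicts the maximality of $k$.

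Hence $|\sigma'|<L$, and we take $\sigma_1=t\sigma$ and $\sigma_2=\sigma't'$. ∎

### A catalogue of cycles

There are exponentially many candidates for $C$, but few of them are needed.

**Lemma 3.5.** *One can compute in polynomial time a set $\mathcal C$ of cycles of length at most $n$, independent of $s_0$ and $c$, such that the cycle in Lemma 3.4 can always be chosen in $\mathcal C$.*

*Proof.* We put the empty cycle at every state into $\mathcal C$, which covers the case $k=0$.

Fix a state $s$. Consider the acyclic graph with nodes $(u,j,\delta)$ for $u\in S$ and $|\delta|\le j\le n$. Each transition $t$ from $u$ to $u'$ gives edges $(u,j,\delta)\to(u',j+1,\delta+r(t))$ of weight $w(t)$. For $v=(u,j,\delta)$, let $F_v(e)$ be the highest final energy of a feasible run from $(s,e)$ to $u$ with length $j$ and reward $\delta$, or $-\infty$ if there is none. This value is monotone in $e$ and computable by dynamic programming. Define
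$$Z(e^-,e^+)=\{v\mid F_v(e^-)\ge0\text{ and }F_v(e^+)<b\}.$$
For each node, each of the two conditions changes at most once as the energy grows, at a point found by binary search. So there are polynomially many such sets, and we can list them. For each set and each node $(s,j,\delta)$, find a maximum-weight path from $(s,0,0)$ to $(s,j,\delta)$ inside the set, if one exists. Add the corresponding cycle to $\mathcal C$. Do this for every $s$.

Now let $C^k$ be a non-empty tight run starting in state $s$ which never has energy $b$. Let $e^-$ and $e^+$ be the least and greatest energy with which a copy of $C$ starts. By tightness, a copy started with energy $e$ has energy $F_v(e)$ at each of its nodes $v$. So $C$ lies inside $Z(e^-,e^+)$. Let $C'\in\mathcal C$ be the cycle chosen for this set and the last node of $C$. Then $w(C')\ge w(C)$.

Let $e$ be the initial energy of any copy, and let $v\to v'$ be an edge of $C'$ with weight $w$. We have $0\le F_{v'}(e)<b$, and therefore
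$$F_{v'}(e)\ge F_v(e)+w. \tag{2}$$
Indeed, (2) is trivial if its right side is negative. Otherwise it follows from $b>F_{v'}(e)\ge\min(b,F_v(e)+w)$.

Summing (2) along $C'$ gives $e+w(C)\ge e+w(C')$. So all instances of (2) are equalities. Hence $C'$ is feasible from $e$, stays below $b$, and reaches the same label as $C$. We may thus replace $C^k$ by $(C')^k$, which is tight by Lemma 3.1(4). ∎

## 4 Algorithm

We no longer assume that $A$ is deficient. The construction of $\mathcal C$ can be carried out regardless.

### Computing the optimal levels

A *link* is a run $\sigma_1C^k\sigma_2$ with $C\in\mathcal C$, $0\le k\le B$ and $|\sigma_1|,|\sigma_2|\le2P$.

**Lemma 4.1.** *Given a label $x$, a state $u$ and an integer $h$, consider the feasible links from $x$ which end in $u$ at level at least $h$. In polynomial time, one can find such a link with maximal final energy, or report that there is none.*

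*Proof.* Enumerate $C$, $r(\sigma_1)$ and $r(\sigma_2)$. By monotonicity, the three parts can be optimized in turn. For $\sigma_1$ and $\sigma_2$, use dynamic programming over state, length and reward. The condition on the level confines $k$ to an interval. The iterates of a monotone map form a monotone sequence, where infeasibility counts as $-\infty$. So one of the two ends of the interval is optimal. ∎

**Algorithm 1.** Explore$(A,s_0,c)$

1. Let $X=\{(s_0,c,0)\}$.
2. Repeat the following $N$ times. In each round, $Y$ denotes the set of labels reached by one feasible link from the current $X$. This set is not built explicitly.
   - For each state $u$, let $\tilde\alpha_u$ be the highest level of a label of $Y$ at $u$. Let $\tilde\beta_u$ be the highest level of such a label with energy $b$. Missing values are $-\infty$.
   - For each state $s$ and each integer $h$ within distance $2P$ of some finite $\tilde\alpha_u$ or $\tilde\beta_u$, consider the labels of $Y$ at $s$ with level at least $h$. If there are any, add one with maximal energy to $X$.
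3. Return the last values of $\tilde\alpha$ and $\tilde\beta$.

**Lemma 4.2.** *Explore runs in polynomial time. Every finite value it returns is attained by a compressed feasible run, which it can also output. If $A$ is deficient, then $\tilde\alpha=\alpha$ and $\tilde\beta=\beta$.*

*Proof.* Each round adds $O(n^2P)$ labels, and all levels in $X$ and $Y$ have absolute value at most $N(nB+4P)$. Both steps of a round can therefore be implemented with Lemma 4.1, the first by binary search on $h$. Every label found is reached by at most $N$ links, which we record.

Let $A$ be deficient, and suppose that some critical label is missing from $X$ at the start of a round. By Lemma 3.1(2), we can choose a missing critical label $y$ which is not reached from any missing critical label by a non-empty tight run. Let $h$ be its level. By Lemmas 3.4 and 3.5, $y$ is reached from $X$ by a link with $|\sigma_2|\le P$.

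Append to this link the run which witnesses that $y$ is critical. The result is still a link. So for the state $u$ of Definition 3.2 we have
$$h-P\le\tilde\alpha_u\le\alpha_u\le h+2P\qquad\text{or}\qquad h-P\le\tilde\beta_u\le\beta_u\le h+P .$$
In both cases the level $h$ is examined in this round. The label added for $h$ and the state of $y$ dominates $y$, so it equals $y$.

After $N-1$ rounds, $X$ thus contains all critical labels. These include labels attaining every finite $\alpha_u$ and $\beta_u$. ∎

### Testing deficiency

Explore is only guaranteed to be exact when $A$ is deficient, which is the property we want to decide. We break this circle by checking its output.

**Lemma 4.3.** *Deficiency is decidable in polynomial time.*

*Proof.* For a state $s$, add to $A$ a fresh state $s'$ without outgoing transitions. For every transition into $s$, add a copy which leads to $s'$. Run Explore on this automaton from the configuration $(s,0)$.

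Consider pairs $(u,h)$ of a state and a level with $|h|\le B$. Call such a pair *dead* if $h>\tilde\alpha_u$, *full* if $h\le\tilde\beta_u$, and *open* otherwise. An *escape* is a run through such pairs, not necessarily feasible, with these properties:

- It starts in a full pair with *credit* $b$, or in the pair $(s,0)$ with credit $0$.
- Its inner pairs are open, and its last pair is dead.
- Its credit plus its weight is non-negative.

We claim that $A$ is deficient if and only if, for every $s$, we have $\tilde\alpha_{s'}<0$ and there is no escape.

Let $A$ be deficient. Then so is the extended automaton, the computed values are exact, and $\alpha_{s'}<0$. Let $E(u,h)$ be the highest energy of a reachable label at $u$ with level at least $h$. At the start of an escape, $E$ is at least the credit. At open pairs we have $0\le E<b$. So, as in (2), a transition of weight $w$ into an open pair increases $E$ by at least $w$. Hence the last transition of the escape is feasible from the label attaining $E$ at the preceding pair. It leads to some state $u$ at a level above $\alpha_u$, which is impossible.

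Now let $A$ not be deficient. By Lemma 2.3, some state $s$ has a universal cycle with non-negative reward and length at most $B$. This gives a feasible run from $(s,0)$ to $s'$. If $\tilde\alpha_{s'}<0$, the run ends in a dead pair. Stop it at its first dead pair. Start it at the last full pair before that, or at its beginning if there is none. Its actual final energy is non-negative and at most its credit plus its weight, so it is an escape. This proves the claim.

It remains to detect escapes. Form a weighted graph on the open pairs and two further vertices *in* and *out*. Transitions between open pairs are edges. Each possible first transition of an escape gives an edge leaving *in*, with the credit added to its weight. Edges into dead pairs are redirected to *out*. An escape exists if and only if some path from *in* to *out* has non-negative weight.

This graph is exponentially large, but piecewise periodic. For an interval of levels, keep only the edges which come from transitions within that interval. Record the suprema of the path weights between *in*, *out* and the open pairs on the two extreme levels. This is a matrix of dimension $O(n)$ over $\mathbb Z\cup\{\pm\infty\}$. Its finite entries are weights of simple paths, so they have polynomially many bits.

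A transition changes the level by at most one. Hence the matrices of two adjacent intervals sharing an extreme level can be merged with the Floyd–Warshall algorithm. The values $\tilde\alpha_u$, $\tilde\beta_u$ and $0$ cut $[-B,B]$ into $O(n)$ intervals. In the interior of each, the graph is invariant under translation of levels, so its matrix is obtained by repeated doubling. In total, $O(n\log(2B))$ merges suffice. ∎

### Algorithm complexity

*Proof of Theorem 2.4, decision part.* By Lemma 2.3, we must decide whether some reachable state has a universal cycle with non-negative reward. Replace each transition by a chain of at most $\max(1,R)$ transitions with rewards in $\{-1,0,1\}$ and the same total reward. The first carries the original weight, and the others have weight $0$. This does not change the answer.

Any automaton is deficient when all its rewards are set to $-1$. So Explore, run with these rewards, finds the reachable states and compressed runs leading to them. Delete all other states. The answer is positive if and only if the remaining automaton, with its actual rewards, is not deficient. Lemma 4.3 decides this. ∎

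## 5 Trace Extraction

A positive answer arises from a failed check, so it does not yet come with a cycle. We obtain one by shrinking the battery.

**Lemma 5.1.** *If an automaton with rewards in $\{-1,0,1\}$ is not deficient, then a compressed universal cycle with non-negative reward can be computed in polynomial time.*

*Proof.* A universal cycle remains universal when the bound grows. By Lemma 4.3 and binary search, we find the least bound $b^*\le b$ for which the automaton is not deficient. We work with this bound.

By Lemma 2.2 there is a cycle of configurations with non-negative reward. It visits energy $0$, since otherwise subtracting $1$ from all its energies would give such a cycle for the bound $b^*-1$.

For states $u,v$, let $D(u,v)$ be the highest reward of a non-empty feasible run from $(u,0)$ to $v$ whose inner energies are all positive. Runs of length one can be enumerated. Longer runs exist only if $b^*\ge1$, and we handle them as follows.

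Add a fresh initial state with copies of the transitions leaving $u$, their weights decreased by $1$. Add a fresh final state with copies of the transitions entering $v$, their weights increased by $1$. Use the bound $b^*-1$ and credit $0$. Feasible runs between the two fresh states correspond exactly to the longer runs in question, with inner energies shifted down by $1$. The fresh states lie on no cycle, so this automaton is deficient. Hence Lemma 4.2 yields $D(u,v)$ and a run attaining it.

Cutting our cycle of configurations at its visits to energy $0$ shows that the graph on $S$ with edge weights $D$ has a non-negative cycle. Find a simple one, for instance a cycle of maximum mean weight, and concatenate the runs belonging to its edges. By monotonicity, the result is universal. ∎

Prefixing this cycle with a run to its first state, and contracting the chains again, completes the proof of Theorem 2.4. We also obtain the shortest cycles mentioned in [8, Section 6].

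**Corollary 5.2.** *For a WBA with one color, one can compute in polynomial time a compressed feasible accepted lasso $\gamma_1\gamma_2^\omega$ with $|\gamma_2|$ minimal, or report that there is no feasible accepted lasso.*

*Proof.* On a feasible lasso, the energies at the starts of the copies of $\gamma_2$ form a monotone sequence, which is eventually constant. By Lemma 2.2, a rotation of $\gamma_2$ is universal. So we look for a shortest universal cycle which contains an accepting transition and starts at a reachable state.

Extend the states by a bit which records whether an accepting transition has been taken, and set all rewards to $-1$. This automaton is deficient. For each reachable state $s$, run Explore from $s$ with the bit unset and energy $0$. It returns a shortest feasible run to $s$ with the bit set. Take the shortest of these runs, and prefix it as above. ∎

With an unbounded number of colors this problem is NP-hard even without weights, as it contains the Hamiltonian cycle problem; see [6].

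## 6 Approximation

Theorem 2.4 approximates $f^*$ with small additive error. This says little when charging takes exponentially long. For a relative error, we let the automaton charge in batches.

Let $\tau=1/f^*$, so that $1\le\tau\le B$. Let $A^0$ be $A$ without its accepting transitions and with all rewards $-1$. It is deficient; let $\mathcal C$ be its catalogue.

For an integer $\eta\ge1$, we extend $A$ to an automaton $A_\eta$. For each non-empty $C\in\mathcal C$, put $k_C=\lceil\eta/|C|\rceil$. If $C^{k_C}$ is feasible from some energy, add a non-accepting move with the same endpoints and effect. A *step* of $A_\eta$ is an original transition or one of these moves. Each step stands for at most $\eta+n$ transitions of $A$, and compressed feasible lassos of $A_\eta$ translate back to $A$. Put $M=N(2P+1)+1$.

**Lemma 6.1.** *$A_\eta$ has a feasible lasso whose cycle has at most $\tau/\eta+M$ steps per accepting transition.*

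*Proof.* Take a universal cycle of frequency $f^*$ at a reachable state. Repeating it leads to a reachable cycle of configurations. The accepting transitions cut the latter into runs of $A^0$.

Consider one of these runs, of length $\ell$, from $(u,e)$ to $(v,e')$. Apply Section 3 to $A^0$ with initial label $(u,e,0)$. The label $(v,e',-\ell)$ is dominated by an optimal one. By repeated use of Lemmas 3.4 and 3.5, this optimal label is reached by a tight run of length at most $\ell$ made of pieces $\sigma_1C^k\sigma_2$ with $C\in\mathcal C$. The pieces start at distinct critical labels, so there are at most $N$ of them.

Each non-empty cycle in this tight run lowers the level, so it must raise the energy. By Lemma 2.2, rounding $k$ up to a multiple of $k_C$ preserves feasibility and does not lower the energy. The rounded power takes at most $k|C|/\eta+1$ steps. So we reach $v$ with energy at least $e'$ in at most $\ell/\eta+N(2P+1)$ steps.

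Replace all the runs in this way, and count one further step for each accepting transition. The resulting cycle satisfies the bound. It does not lose energy, so it can be repeated forever. ∎

*Proof of Theorem 2.5.* We may assume that $1/\varepsilon$ is an integer and at least $2$. It suffices to achieve the factor $1+4\varepsilon$. Put $\tau_0=2Mn/\varepsilon^2$. We apply Theorem 2.4 to two families of instances:

1. the automaton $A$ with each threshold $p/q$, where $q=\tau_0/\varepsilon$ and $1\le p\le q$;
2. the automaton $A_\eta$, for each power of two $\eta\le B$ and each positive integer $q\le4M/\varepsilon$, with reward $-1$ for every step and an additional reward $q$ for every accepting transition.

We translate all lassos found to $A$ and return one of highest frequency. The total time is polynomial in the input size and $1/\varepsilon$.

If $\tau\le\tau_0$, the first family yields frequency at least $f^*-\varepsilon/\tau_0\ge(1-\varepsilon)f^*\ge f^*/(1+2\varepsilon)$.

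Otherwise choose the power of two with $\varepsilon\tau/(2M)<\eta\le\varepsilon\tau/M$. Then $\eta>n/\varepsilon$, and $q=\lceil\tau/\eta\rceil+M$ is at most $4M/\varepsilon$. By Lemma 6.1 the corresponding instance is positive. The cycle found has at most $q$ steps per accepting transition. So the number of transitions of $A$ per accepting transition is at most
$$q(\eta+n)\le\bigl(\tau+(M+1)\eta\bigr)\Bigl(1+\frac n\eta\Bigr)\le\tau(1+2\varepsilon)(1+\varepsilon)\le\tau(1+4\varepsilon).\qquad∎$$

## 7 Lower Bounds

A *bounded one-counter automaton* has a finite set $Q$ of locations, a bound $K\ge1$ and transitions $(\ell,d,\ell')$ with $|d|\le K$, all numbers being in binary. A transition adds $d$ to the counter and may be taken only if the result lies in $[0,K]$. Fearnley and Jurdziński [9] show that it is PSPACE-complete to decide whether $(\ell_f,0)$ is reachable from $(\ell_0,0)$. (Their definition also has guards and arbitrary target values, which are removed by subtracting and adding constants.) We assume $\ell_f\ne\ell_0$.

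The counter has a strict upper bound, whereas a battery merely overflows. We use the frequency to penalize overflow. A frequency distinguishes only two kinds of transitions, so we first simulate all counter updates with two fixed amounts of energy.

### Simulating the counter

Put
$$y=2K+2,\qquad x=y-1,\qquad b=2y^2|Q|(K+1),\qquad c=0 .$$
The initial state is $\ell_0$. When a move $\langle l,w,m\rangle$ is applied to energy $e$, its *spill* is the non-negative integer $e+w-\min(e+w,m)$.

For a transition $t=(\ell,d,\ell')$, let $j=y-d$. Then $3\le j\le y+K$ and
$$jx=(j-1)y+d,\qquad jx+K\le b .$$
Replace $t$ by a gadget with new states $u_t,v_t$ and the following moves.

| Move | Effect | Kind |
|---|---|---|
| $\ell\to u_t$ and $u_t\to u_t$ | $\langle0,\,x,\,b\rangle$ | up |
| $u_t\to v_t$ | $\langle jx,\,-y,\,jx+K-y\rangle$ | down |
| $v_t\to v_t$ | $\langle y,\,-y,\,b\rangle$ | down |
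| $v_t\to\ell'$ | $\langle y,\,-y,\,K\rangle$ | down |

**Lemma 7.1.** *From energy $z\in[0,K]$, the gadget can be crossed without spill if and only if $z+d\in[0,K]$. Such a crossing has $j$ up-moves and $j-1$ down-moves, and ends with energy $z+d$.*

*Proof.* Leaving $u_t$ without spill after $i$ up-moves requires $z+ix\in[jx,jx+K]$. Since $x>K$, this forces $i=j$. The final energy is then congruent to $z+d$ modulo $y$, and it lies in $[0,K]$. As $z+d\in[-K,2K]$ and $y>2K$, it equals $z+d$. This also fixes the number of down-moves. Conversely, if $z+d\in[0,K]$, the stated crossing is feasible and has no spill. ∎

### One color

*Proof of Theorem 2.6, first part.* For membership, guess a reachable configuration and then, transition by transition, a cycle of at most $B$ configurations through it. Count its transitions and its accepting transitions in binary. This takes polynomial space.

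For hardness, make exactly one of the three transitions of each down-move accepting. Add a *reset* from $\ell_f$ to $\ell_0$, consisting of two consecutive moves $\langle0,0,0\rangle$. The first is colored and counted as an up-move, and the second as a down-move. A reset always ends with energy $0$, and it has no spill exactly when it starts with energy $0$.

Consider a cycle of configurations with $U$ up-moves, $D$ down-moves, $R$ resets and total spill $\Sigma$. Its energy balance is $x(U-R)-y(D-R)-\Sigma=0$, that is,
$$yD-xU=R-\Sigma .$$
Its frequency is $D/(3(U+D))$. This exceeds $\lambda=x/(3(x+y))$ if and only if $yD>xU$, hence if and only if $R>\Sigma$.

If $(\ell_f,0)$ is reachable, Lemma 7.1 gives a cycle through $(\ell_0,0)$ with $R=1$ and $\Sigma=0$. Conversely, let $R>\Sigma$. Cutting the cycle after each reset gives $R$ pieces, all starting in $(\ell_0,0)$. One of them has no spill. By Lemma 7.1, it simulates a run of the counter automaton to $(\ell_f,0)$.

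So the target is reachable if and only if $f^*>\lambda$. Since $f^*$ has denominator at most $B$, this is equivalent to $f^*\ge\lambda+1/(3(x+y)B)$. This threshold has polynomially many bits. ∎

### Two colors

*Proof of Theorem 2.6, second part.* Keep the gadgets, and use a different reset, with new states $u,v$.

| Move | Effect |
|---|---|
| $\ell_f\to u$ | $\langle0,\,y,\,y\rangle$ |
| $u\to u$ | $\langle0,\,y,\,b\rangle$ |
| $u\to v$ and $v\to v$ | $\langle x,\,-x,\,b\rangle$ |
| $v\to\ell_0$ | $\langle x,\,-x,\,0\rangle$ |

Color each move $\langle l,w,m\rangle$ according to $w$. Of its three transitions, two are blue if $w=-y$, none if $w=y$, and one otherwise. Likewise, two are orange if $w=-x$, none if $w=x$, and one otherwise.

Among the first $k$ moves of a feasible run, let $k_w$ be the number with middle entry $w$, and let $\Sigma$ be their total spill. Put $\Delta_y=k_{-y}-k_y$ and $\Delta_x=k_{-x}-k_x$. Of the $3k$ transitions, $k+\Delta_y$ are blue and $k+\Delta_x$ are orange. The energy balance gives
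$$y\Delta_y+x\Delta_x\le-\Sigma. \tag{3}$$

Suppose that the target is reachable. A shortest run to it has between $1$ and $|Q|(K+1)$ transitions. Its simulation has $U\ge3$ up-moves and $D$ down-moves, with $xU=yD\le b$. Follow it by a reset with $D$ moves adding $y$ and $U$ moves subtracting $x$. On the resulting cycle $\Delta_x=\Delta_y=0$, so repeating it gives both colors frequency $1/3$.

Now suppose that the target is unreachable, but that some feasible run gives both colors frequency at least $1/3$. Then $\Delta_x,\Delta_y\ge-o(k)$ as $k\to\infty$. By (3), the quantities $\Sigma$, $|\Delta_x|$ and $|\Delta_y|$ are all $o(k)$.

By Lemma 7.1, every passage from $(\ell_0,0)$ to $u$ spills at least one unit. So there are $o(k)$ resets. A single reset subtracts $x$ at most $b$ times, and the number of times it adds $y$ is at most $b$ plus its spill. Hence $k_y$ and $k_{-x}$ are $o(k)$, and therefore so are $k_{-y}$ and $k_x$. But these four numbers sum to $k$, a contradiction. ∎

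## 8 Conclusion

For finite weighted automata with one color and a weak upper bound, the exact frequency problem is PSPACE-complete. Yet every fixed frequency can be checked in polynomial time, the optimum has a fully polynomial-time approximation scheme, and shortest accepted cycles can be computed in polynomial time. All resulting traces state exactly how often each loop is taken.

Theorem 2.4 also covers accepting transitions per unit of time when transitions have positive durations given in unary, since these can be absorbed into the rewards. We do not know whether the approximation scheme extends to binary durations, or to the one-clock weighted timed automata of [8]. We have not implemented the algorithms. Their polynomials have high degree, and lowering the constant $P$ would be a first step towards practical use.
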